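# Fixed-Budget Pure Exploration in Linear Bandits with Outlier Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best-arm identification in linear bandits whose model may be wrong. Existing guarantees depend on the largest model error, so one badly modeled arm can void them. We give a polynomial-time algorithm whose guarantee covers every reward vector and charges each arm only for its own error. It needs no knowledge of the noise level, the gaps or the errors. Suppose that all gaps are at least $\Delta\ge(4+\sqrt d)\epsilon$, and that the errors are at most $\epsilon$ except on $s$ suboptimal arms, where they are arbitrary. We obtain an error exponent of order $(\Delta-\sqrt d\,\epsilon)^2/(\sigma^2d(1+s))$, up to one logarithmic factor. Our lower bounds show that this rate is optimal whenever it beats ignoring the features. They also show that the coefficient of $\sqrt d\,\epsilon$ is exactly one, and that a logarithmic factor is necessary when $s$ is unknown. This strengthens the main theorem of Alieva, Cutkosky and Das (2021) and answers their question about its tightness.

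## 1. Introduction

Many experiments end with a single choice: a laboratory picks one compound from a library, or an engineer ships one configuration of a system. The number of trials is often far below the number of options, so a model must predict the untested options from their features. Such a model is seldom equally accurate everywhere. It tends to be slightly wrong for most options and badly wrong for a few, such as a compound that fails to dissolve or a configuration that crashes.

We treat this as a *misspecified linear bandit*. There are $n$ arms with features $x_i\in\mathbb R^d$ and mean rewards $y_i=\langle\theta,x_i\rangle+\gamma_i$, and the best arm must be named after $T$ noisy pulls. Let $\Delta_i$ be the gap of the $i$th best arm, $\sigma$ the noise level, and $\gamma_{\max}=\max_i|\gamma_i|$. Theorem 1 of (Alieva et al., 2021) gives the mistake probability

$$3\log_2(n)\exp\left(-\frac{T}{16\sigma^2\log_2(n)\tilde H_2}\right),\qquad \tilde H_2=\max_{i\ge2}\frac{h_i}{(\Delta_i-(2+2\sqrt{2h_i})\gamma_{\max})^2},\tag{1}$$

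where $h_i$ has order $\min\{i,d\}$. It requires $(2+2\sqrt{2h_i})\gamma_{\max}\le\Delta_i$ for every $i\ge 2$.

We remove this requirement. Our algorithm errs with probability at most

$$Cn^2\exp\left(-\frac{cT}{\sigma^2LH}\right),\tag{2}$$

where $L\le\log_2n$ and the complexity $H$, defined in Section 2, is finite on every instance. Write $H_2(q)=\max_{2\le i\le\min\{q,n\}}i/\Delta_i^2$. There are three main consequences.

- **Outliers.** If $s$ suboptimal arms deviate from the model by arbitrary amounts, then $H\le3H_2(d(1+s))$. With equal gaps and one outlier this is $O(d/\Delta^2)$, whereas ignoring the features costs $n/\Delta^2$. Moderate errors count as fractions of an outlier.
- **Uniform errors.** We need only $\Delta_{d+1}>(2+\sqrt d)\gamma_{\max}$, with no condition on smaller gaps. Where (1) applies, we recover it up to absolute constants and improve its exponential rate from $1/(\tilde H_2\log n)$ to order $1/(\tilde H_2\log d)$.
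- **Optimality.** We prove a matching lower bound on the joint cost of uniform errors and outliers. It holds even when the errors do not reorder the arms.

Fixed-budget identification without features goes back to (Audibert et al., 2010; Karnin et al., 2013), with a matching lower bound in (Carpentier & Locatelli, 2016). For exactly linear rewards, (Yang & Tan, 2022) obtain the minimax exponent $T/(H_2(d)\log d)$. Up to constants, this is the case $\gamma=0$ of our result. The bounds of (Katz-Samuels et al., 2020; Zhu et al., 2022; Balagopalan et al., 2026) depend on the geometry of the arms and can be better than ours on favorable arm sets.

Work on misspecified pure exploration measures the error by $\gamma_{\max}$, both with a fixed budget (Alieva et al., 2021; Zhu et al., 2022) and with fixed confidence (Camilleri et al., 2021; Réda et al., 2021). In the noiseless problem, (Lattimore et al., 2020) resolve gaps above $2(1+\sqrt{2d})\gamma_{\max}$. Following (Du et al., 2020), they also show that gaps of order $\sqrt{d/\log n}\,\gamma_{\max}$ can force a search through most arms. We know of no earlier fixed-budget guarantee that retains the benefit of the features in the presence of arbitrarily large outliers. For regret minimization, (Ghosh et al., 2017) show that perturbing one arm is already fatal. In their construction the perturbed arm becomes the best arm. Our complexity measure separates that situation from the one in which the outliers are other arms.

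Section 2 defines the setting and the complexity measure. Sections 3 and 4 give the algorithm and its analysis. Section 5 contains the lower bounds, Section 6 a problem independent bound, and Section 7 the questions that remain.

## 2. Problem Statement

The player knows $x_1,\dots,x_n\in\mathbb R^d$, which span $\mathbb R^d$ and may repeat. We assume $n\ge d\ge2$. Pulling arm $i$ returns $y_i+\zeta$, where $\zeta$ is mean-zero, $\sigma$-subgaussian and independent of the past. The vector $y\in\mathbb R^n$ is arbitrary, apart from having a unique largest entry. For the analysis we number the arms so that $y_1>y_2\ge\dots\ge y_n$, and set $\Delta_i=y_1-y_i$.

We write $[u]_+=\max\{u,0\}$, $\|\cdot\|$ for the Euclidean norm, and $u_G$ for the restriction of a vector $u$ to a set $G$ of arms. The letters $c,C$ denote positive absolute constants, which we have not tried to optimize.

A **fit** is a triple $(\theta,\epsilon,g)$ with $\theta\in\mathbb R^d$ and $g>\sqrt d\,\epsilon\ge0$. Here $\epsilon$ is an error allowance granted to every arm, and $g$ is the resolution at which the model is used. Given a fit, put $v_i=\langle\theta,x_i\rangle$, $\gamma_i=y_i-v_i$, and

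$$k=\#\{i:v_i>v_1-g\},\qquad s=\sum_{i=1}^n\min\left\{1,\frac{[|\gamma_i|-\epsilon]_+^2}{g^2}\right\},\qquad\eta=1-\frac{\sqrt d\,\epsilon}{g}.$$

Thus $k\ge1$ counts the arms that the model does not place clearly below the best arm. The quantity $s$ is a soft count of outliers, to which no arm contributes more than one. The *effective number of arms* and the *complexity* of the fit are

$$\kappa=\frac{k+d(1+s)}{\eta^2},\qquad H=\max\left\{\frac{\kappa}{g^2},\ H_2(\kappa)\right\}.$$

Note that $\kappa/g^2=(k+d(1+s))/(g-\sqrt d\,\epsilon)^2$. The algorithm is never given a fit, and its guarantee holds for all fits at once.

## 3. Algorithm

We run sequential halving (Karnin et al., 2013), but let new arms enter in every round. In the round of size $K$, a subroutine `Screen` uses the features to nominate $O(K)$ arms. Larger rounds tolerate more misspecification. The best arm needs to be nominated only once, because it is then judged on its own rewards. This division of labor is related to the selection and validation stages of (Zhu et al., 2022).

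Let $\bar m=\lceil\log_2n\rceil$. Round $m$ receives a share $p_m\ge0$ of the budget, where $\sum_mp_m\le1$. With $b=\log_2d$, the default shares are

$$p_m=\frac17\left(\frac1{\bar m}+\frac{b}{(b+m)^2}+\frac1{1+(m-b)^2}\right).\tag{3}$$

The three terms sum over $m$ to at most $1$, $1$ and $1+\pi$, so this choice is valid.

**Algorithm 1** `ScreenedHalving`

1. Set $S\leftarrow\emptyset$.
2. For $m=\bar m,\dots,1$, with $K=2^m$ and $N_m=\lfloor p_mT/(6K)\rfloor$:
   - If $N_m=0$, set $S\leftarrow\emptyset$ and skip the round.
   - Form the pool $P\leftarrow S\cup\texttt{Screen}(K,N_m)$, and pull each arm of $P$ another $N_m$ times.
   - Let $S$ be the $\min\{|P|,K/2\}$ arms with the largest means in these new pulls.
3. Return the arm in $S$, or any arm if $S$ is empty.

`Screen` uses two operations. The first is $\texttt{Spanner}(U,q)$, defined for a set of arms $U$ with $|U|\ge q>d$. It returns a subset $G\subseteq U$ of size $q$ and, for each $i\in U\setminus G$, a vector $a_i\in\mathbb R^G$ with

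$$x_i=\sum_{j\in G}a_{ij}x_j,\qquad\|a_i\|^2\le\frac d{q-d}.\tag{4}$$

The second is a *sweep* with integer parameter $M\ge16$. It acts on an ordered list of arms whose vectors satisfy $\|a_i\|\le\rho$. Put $D=\rho/\sqrt{1-4/M}$. The sweep reads the list once and selects its first arm. After selecting $i_1,\dots,i_l$, it forms the weighted average

$$z_l=\sum_{r=1}^l\frac{2r}{l(l+1)}a_{i_r}$$

and selects the next arm $i$ on the list with $\|a_i-z_l\|>D$.

**Algorithm 2** $\texttt{Screen}(K,N)$

1. If $n\le3K$, return all arms. Otherwise, if $K<256d$, return $\emptyset$.
2. Let $U$ be the set of all arms and $R=\lfloor K/(2d)\rfloor$. For $r=1,\dots,R$, compute $G_r=\texttt{Spanner}(U,2d)$, with vectors $a_i^{(r)}$, and delete $G_r$ from $U$.
3. Compute $G=\texttt{Spanner}(U,K)$, with vectors $a_i$, and delete $G$ from $U$. Put $\rho=\sqrt{d/(K-d)}$.
4. Set $W\leftarrow G_1\cup\dots\cup G_R\cup G$. Pull each arm of $W$ exactly $N$ times to get sample means $\hat y_i$.
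5. For $i\in G$, let $\mu_i$ be a median of the $R$ predictions $\langle a_i^{(r)},\hat y_{G_r}\rangle$.
6. For each $M\in\{16,32,64,\dots\}$ with $dM^2\le K$:
   - Let $t=\lfloor K/(dM^2)\rfloor$. Obtain $\tilde y$ from $\hat y_G$ by replacing $\hat y_i$ with $\mu_i$ at the $t$ arms where $|\hat y_i-\mu_i|$ is largest.
   - List all arms of $U$ in decreasing order of the score $\langle a_i,\tilde y\rangle$.
   - Perform $\lfloor K/M^2\rfloor$ sweeps with parameter $M$. After each sweep, move the selected arms from the list into $W$.
7. Return $W$.

**Theorem 1.** *`ScreenedHalving` with the shares (3) makes at most $T$ pulls and uses $\mathrm{poly}(n,d)+O(T)$ arithmetic operations. For any fit, let*

$$L=\min\left\{\log_2n,\ \frac{\log_2^2\kappa}{\log_2d}\right\},\qquad L'=\min\{L,\ \log_2^2(2\kappa/d)\}.$$

*If $T\ge CL\min\{\kappa,n\}$, the probability of returning a suboptimal arm is at most*

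$$n^2\exp\left(-\frac{cT\,(g-\sqrt d\,\epsilon)^2}{\sigma^2L'\,(k+d(1+s))}\right)+CL\exp\left(-\frac{cT}{\sigma^2L\,H_2(\kappa)}\right).$$

This implies (2). The fit $\theta=0$, $\epsilon=0$, $g\to\infty$ gives the sequential halving bound, up to constants, on every instance. Two other choices give the results announced in the introduction.

**Corollary 2.** *Suppose that $\gamma_i=0$ except on at most $s_0$ suboptimal arms, and that $q=d(1+s_0)\le n$. Then some fit has $\kappa\le3q$ and $H\le3H_2(q)$.*

*Proof.* Take $\epsilon=0$ and $g=\Delta_q$. Then $\eta=1$, $s\le s_0$ and $k\le q+s_0$. Hence $\kappa\le3q$ and $\kappa/g^2\le3H_2(q)$. For $q<i\le\min\{\kappa,n\}$ we have $i/\Delta_i^2\le\kappa/g^2$. □

**Corollary 3.** *Suppose that $n>d$ and $\Delta_{d+1}>(2+\sqrt d)\gamma_{\max}$. Then some fit has*

$$H\le\max\left\{H_2(d),\ \frac{2d}{(\Delta_{d+1}-(2+\sqrt d)\gamma_{\max})^2}\right\}.$$

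*Proof.* Take $\epsilon=\gamma_{\max}$ and $g=\Delta_{d+1}-2\gamma_{\max}$. Then $s=0$. Also $v_1-v_i\ge g$ for $i>d$, so $k\le d$. For $d<i\le\min\{\kappa,n\}$ we have $i/\Delta_i^2\le\kappa/g^2$. □

We now compare with (1). There $h_i\ge\min\{\frac74\tilde d,i\}$, where

$$\tilde d=\inf_{u,\pi}\max_i\|x_i-u\|^2_{\Sigma_\pi^{-1}},\qquad\Sigma_\pi=\sum_i\pi_ix_ix_i^\top,$$

and we normalize the design $\pi$ to be a probability vector. Averaging over $i\sim\pi$ shows that $\tilde d\ge d-1$, so $h_i\ge\frac78\min\{d,i\}$.

Under the hypothesis of (1), the fit of Corollary 3 therefore has $g\ge\sqrt{7d}\,\gamma_{\max}$, $\kappa\le6d$ and $H\le\frac{16}7\tilde H_2$. For $T\ge Cd\log_2d$, Theorem 1 gives the bound

$$n^2\exp\left(-\frac{cT}{\sigma^2\tilde H_2}\right)+C\log_2(d)\exp\left(-\frac{cT}{\sigma^2\tilde H_2\log_2d}\right).$$

When $n=d$, the same bound follows from the fit $\theta=0$. Since $\min\{1,n^2e^{-u}\}\le e^{1-u/(2\ln n)}$, it implies (1) up to constants at every such budget, and neither of its exponents involves $n$.

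To prove Theorem 1 we need the usual estimate for one halving round. Let $j_m=\lceil2^m/4\rceil+1$, which lies in $[2,n]$ for $1\le m\le\bar m$.

**Lemma 4.** *Given any history in which arm 1 belongs to the pool of round $m$, it is discarded in that round with probability at most $16\exp(-N_m\Delta_{j_m}^2/(4\sigma^2))$.*

*Proof.* The pool has at most $K$ survivors and, by Theorem 6 below, at most $3K$ nominees. If arm 1 is discarded, then $K/2$ other arms have a sample mean at least as large as its own. At least $K/4$ of these have index $j_m$ or more. Each arm with such an index does this with probability at most $\exp(-N_m\Delta_{j_m}^2/(4\sigma^2))$. Markov's inequality gives the factor $4K/(K/4)=16$. □

The next lemma holds for arbitrary shares.

**Lemma 5.** *Let $\ell\le\bar m$, and suppose that $p_mT\ge6\cdot2^m$ for all $m\le\ell$. If $2^\ell\ge900\kappa$ for some fit, the mistake probability is at most*

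$$n^2\exp\left(-\frac{p_\ell Tg^2}{96\cdot2^\ell\sigma^2}\right)+16\sum_{m=1}^{\ell}\exp\left(-\frac{p_mT\Delta_{j_m}^2}{48\cdot2^m\sigma^2}\right).$$

*If $\ell=\bar m$, no fit is needed and the first term can be dropped.*

*Proof.* We have $N_m\ge p_mT/(12\cdot2^m)$ for $m\le\ell$. If $\ell=\bar m$, round $\ell$ nominates every arm. Otherwise, apply Theorem 6 to round $\ell$ with $k'=k$. Only $k-1$ arms $i\ne1$ satisfy $v_i>v_1-g$, so arm 1 is nominated on the event of that theorem. Now apply Lemma 4 to rounds $\ell,\dots,1$ and add the probabilities. The last round keeps one arm. □

*Proof of Theorem 1.* By Theorem 6, round $m$ uses at most $(2K+4K)N_m\le p_mT$ pulls and polynomially many further operations.

Take $\ell=\min\{\bar m,\lceil\log_2(900\kappa)\rceil\}$. Then $2^\ell\le\min\{2n,1800\kappa\}$ and $\ell\le CL$. Since $\kappa>d$, the first two terms of (3) give $p_m\ge c/L$ for all $m\le\ell$. The budget condition of Lemma 5 follows. If $\ell<\bar m$, then $0\le\ell-b\le C\log_2(2\kappa/d)$, so the third term of (3) improves this to $p_\ell\ge c/L'$.

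It remains to show that $2^m/\Delta_{j_m}^2\le CH_2(\kappa)$ for $m\le\ell$. If $j_m\le\kappa$, use $2^m\le4j_m$. Otherwise put $i=\lfloor\kappa\rfloor<j_m$, and use $2^m\le3600\,i$ and $\Delta_{j_m}\ge\Delta_i$. □

## 4. Analysis of `Screen`

`Screen` has to overcome two obstacles. First, an optimal design can place much of its weight on an outlier. We therefore check the design $G$ against many disjoint smaller designs. This combines the peeling of coresets (Agarwal et al., 2008; Mahabadi & Vuong, 2022) with the median-of-means principle (see Hsu & Sabato, 2016).

Second, least squares can underestimate the best arm by $\sqrt d\,\epsilon$ while overestimating its rivals by the same amount. The sweeps avoid paying for both errors.

**Theorem 6.** *$\texttt{Screen}(K,N)$ makes at most $2KN$ pulls, uses $\mathrm{poly}(n,d)$ further operations, and returns a set $W$ with $|W|\le3K$. Fix a fit and an integer $k'\ge1$ such that*

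$$K\ge900\,\frac{k'+d(1+s)}{\eta^2}.$$

*With probability at least $1-n^2\exp(-Ng^2/(8\sigma^2))$, the following holds for every arm $j$: either $j\in W$, or $W$ contains at least $k'$ arms $i$ with $v_i>v_j-g$.*

We first implement `Spanner`. The following local search guarantee is known (Madan et al., 2019; Bhaskara et al., 2023), and we include a proof for completeness.

**Lemma 7.** *A set $G$ and vectors satisfying (4) can be computed with polynomially many arithmetic operations.*

*Proof.* Work in the span of the features in $U$, which has dimension $r\le d$. The case $r=0$ is trivial. Write $\Sigma_G=\sum_{j\in G}x_jx_j^\top$.

Choose $r$ arms greedily, the $l$th one maximizing its distance $\lambda_l$ from the span of the earlier ones. Pad them to a set $G$ of size $q$. Then $\det\Sigma_G\ge\prod_l\lambda_l^2$. In the associated Gram–Schmidt basis, the $l$th coordinate of every feature is at most $\lambda_l$ in absolute value. By Hadamard's inequality, every set of size $q$ has determinant at most $q^r\prod_l\lambda_l^2$.

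Suppose that some $i\in U\setminus G$ has $\tau=x_i^\top\Sigma_G^{-1}x_i>d/(q-d)$. Adding $i$ multiplies the determinant by $1+\tau$. With respect to the enlarged matrix $\Sigma'$, the leverages $x_j^\top\Sigma'^{-1}x_j$ of the $q$ old members sum to $r-\tau/(1+\tau)$. Remove an old member of smallest leverage. The two steps multiply the determinant by at least

$$(1+\tau)\left(1-\frac dq\right)+\frac\tau q>1+\frac1{q^2}.$$

So after $O(q^2d\log q)$ exchanges no such $i$ remains. The coefficients $a_{ij}=x_j^\top\Sigma_G^{-1}x_i$ then satisfy (4), because $\|a_i\|^2=x_i^\top\Sigma_G^{-1}x_i$. □

The next lemma adapts the coreset argument for enclosing balls (Bădoiu & Clarkson, 2003) to an ordered list.

**Lemma 8.** *A sweep selects fewer than $M$ arms. For each arm $j$ that it passes over, there is a convex combination $z$ of the vectors of selected arms preceding $j$ with $\|a_j-z\|\le D$.*

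*Proof.* The second claim restates the selection rule. For the first, let

$$V_l=\sum_{r\le l}\frac{2r}{l(l+1)}\|a_{i_r}-z_l\|^2.$$

This is the variance of a distribution on a ball of radius $\rho$, so $V_l\le\rho^2$. The $l$th selection mixes in a new point with weight $2/(l+1)$. Hence, for $l\ge2$,

$$l(l+1)V_l-(l-1)lV_{l-1}=\frac{2l(l-1)}{l+1}\|a_{i_l}-z_{l-1}\|^2\ge2(l-2)D^2.$$

If $M$ arms were selected, summing would give

$$V_M\ge\frac{(M-1)(M-2)}{M(M+1)}D^2>\left(1-\frac4M\right)D^2=\rho^2,$$

a contradiction. □

*Proof of Theorem 6.* At most $2dR+K\le2K$ arms are pulled. By Lemma 8, the sweeps add at most $\sum_MK/M\le K/8$ arms. Together with Lemma 7, this proves the first sentence.

For the rest we may assume $n>3K$. Let $M$ be the power of two in $(15/\eta,30/\eta]$. Then $M\ge16$ and $K\ge M^2(k'+d(1+s))$. So step 6 uses this $M$, performs at least $k'$ sweeps with it, and has $t>s$. We also have $R>2s$.

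Split $\gamma=e+w$, where $|e_i|\le\epsilon$ and $|w_i|=[|\gamma_i|-\epsilon]_+$. On the pulled arms, write $\hat y=v+e+w+\xi$, where $\xi$ is the averaged noise. Let $\mathcal E$ be the event that

$$|\xi_i|\le\frac g2\ \text{ and }\ |\langle a_i^{(r)},\xi_{G_r}\rangle|\le\frac g2\quad(i\in G,\ r\le R),\qquad|\langle a_i,\xi_G\rangle|\le\frac{\rho g}2\quad(i\in U).$$

The designs depend only on the features, and (4) gives $\|a_i^{(r)}\|\le1$ and $\|a_i\|\le\rho$. Each inequality therefore fails with probability at most $2\exp(-Ng^2/(8\sigma^2))$. There are at most $RK+n\le n^2/2$ inequalities, so $\mathcal E$ has the claimed probability. From now on assume that $\mathcal E$ holds.

*Step 1: the medians are accurate.* Call $G_r$ clean if $\|w_{G_r}\|\le g$. A set that is not clean contributes at least one to $s$. The sets are disjoint and $R>2s$, so more than half are clean. By (4), $\langle a_i^{(r)},v_{G_r}\rangle=v_i$. A clean set thus predicts $v_i$ with error at most $\sqrt{2d}\,\epsilon+g+g/2\le3g$. It follows that

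$$|\mu_i-v_i|\le3g\qquad\text{for all }i\in G.$$

*Step 2: replacement removes all large errors.* If $i\in G$ and $|w_i|\le g$, then

$$|\hat y_i-\mu_i|\le\epsilon+g+g/2+3g\le5.5g.$$

At most $s<t$ arms have $|w_i|>g$, so at least one replaced arm obeys this inequality. Every unreplaced arm then obeys it too, and hence has

$$|w_i|\le5.5g+3g+\epsilon+g/2\le10g.$$

Define $f=\tilde y-v_G-e_G-\xi_G$. At an unreplaced arm, $f_i=w_i$, so $f_i^2\le100g^2\min\{1,w_i^2/g^2\}$. At a replaced arm, $|f_i|\le4.5g$. Therefore

$$\|f\|^2\le100g^2s+21g^2t\le121g^2t.$$

*Step 3: each sweep finds a competitor.* Let $j\notin W$. Then $j\in U$, and every sweep passes over it. Fix a sweep with parameter $M$, and take $z=\sum_i\lambda_ia_i$ from Lemma 8. The arms in this combination precede $j$, so $\langle z-a_j,\tilde y\rangle\ge0$. On $\mathcal E$ we also have $|\langle z-a_j,\xi_G\rangle|\le\rho g\le Dg$. Thus

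$$v_j-\sum_i\lambda_iv_i=\langle a_j-z,v_G\rangle\le\langle z-a_j,e_G+f+\xi_G\rangle\le D\left(\sqrt K\,\epsilon+11g\sqrt t+g\right).$$

Since $d/K\le M^{-2}$ and $(1-M^{-2})(1-4/M)\ge(1-3/M)^2$, we have $D\le\sqrt{d/K}/(1-3/M)$. Using $t\le K/(dM^2)$, we obtain

$$v_j-\sum_i\lambda_iv_i\le\frac{\sqrt d\,\epsilon+12g/M}{1-3/M}=g\,\frac{1-\eta+12/M}{1-3/M}<g,$$

where the last step uses $M>15/\eta$. So this sweep selects an arm with $v_i>v_j-g$. There are at least $k'$ sweeps with parameter $M$, and they select disjoint sets of arms. □

## 5. Lower Bound

We now show that the dependence on misspecification cannot be improved. For a given arm set, let $\mathcal C(\Delta,\epsilon,s)$ be the class of reward vectors whose gaps are all at least $\Delta$ and for which some $\theta$ satisfies

$$\gamma_{\rm best}\le\epsilon,\qquad\sum_i\min\left\{1,\frac{[|\gamma_i|-\epsilon]_+^2}{\Delta^2}\right\}\le s.$$

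Here $\gamma_{\rm best}$ is the error of the best arm. The class allows uniform errors of size $\epsilon$ together with $\lfloor s\rfloor$ arbitrary outliers among the suboptimal arms. Define

$$\eta_0=\left[1-\frac{\sqrt d\,\epsilon}\Delta\right]_+,\qquad\nu=\min\left\{n,\ \frac{d(1+s)}{\eta_0^2}\right\},$$

with $\nu=n$ when $\eta_0=0$. All lower bounds below use Gaussian noise of variance $\sigma^2$ and allow randomized algorithms.

**Theorem 9.** *Suppose that $\Delta\ge(4+\sqrt d)\epsilon$, or that $n\le d^2(1+s)$.*

*(a) For every arm set and $T\ge C\nu$, `ScreenedHalving` with shares tuned to $(\Delta,\epsilon,s)$ errs on $\mathcal C(\Delta,\epsilon,s)$ with probability at most*

$$Cn^2\exp\left(-\frac{cT\Delta^2}{\sigma^2\nu}\right).$$

*(b) With the untuned shares $p_m\propto\min\{1,2^m/d\}$, statement (a) holds with $\nu\log_2(2n/d)$ in place of $\nu$.*

*(c) If $d$ is a power of four, there is a set of $n$ arms on which every algorithm, for every $T$, errs on some member of $\mathcal C(\Delta,\epsilon,s)$ with probability at least*

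$$\frac14\exp\left(-\frac{96T\Delta^2}{\sigma^2\nu}\right).$$

Thus the minimax exponent has order $\Delta^2/(\sigma^2\nu)$. This settles the tightness question in the conclusion of (Alieva et al., 2021). Take $s=0$ and $n=d^2$. If $\sqrt d\,\epsilon\le(1-\alpha)\Delta$ for a fixed $\alpha>0$, then $\nu=O(d)$. If $\sqrt d\,\epsilon\ge\Delta$, then $\nu=n$, and in the worst case the features gain at most a constant factor.

The logarithm in part (b) is also necessary.

**Theorem 10.** *Let $n\ge d\ge2$ and $h=\lfloor n/d\rfloor$. There is a set of $n$ arms with the following property. If $\delta_s$ is the worst mistake probability of an algorithm on $\mathcal C(\Delta,0,s)$, then*

$$\sum_{s=0}^{h-1}\left[\ln\frac1{4\delta_s}\right]_+\le\frac{11T\Delta^2}{\sigma^2d}.$$

*In particular, some $s<h$ has*

$$\delta_s\ge\frac14\exp\left(-\frac{11T\Delta^2}{\sigma^2d(1+s)\ln(1+h)}\right).$$

Since $\delta_s$ is nondecreasing in $s$, the first inequality also shows that the factor $d(1+s)$ is necessary in every dimension, even when $s$ is known.

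Our proofs use the standard change of measure (Kaufmann et al., 2016). Hiding the best arm among nearly orthogonal features is due to (Du et al., 2020; Lattimore et al., 2020). The harmonic sum in Theorem 10 follows the pattern of (Carpentier & Locatelli, 2016). In the constructions, the arms are no longer numbered by reward.

**Lemma 11.** *Let $y^j$, $j\in J$, be reward vectors such that arm $j$ is the unique best arm of $y^j$. If an algorithm errs on $y^j$ with probability $\delta(j)$, then for some $j_0\in J$,*

$$\sum_{j\ne j_0}\left[\ln\frac1{4\delta(j)}\right]_+\le\frac T{\sigma^2}\max_i\sum_{j\in J}(y_i^j)^2.$$

*Proof.* Run the algorithm with all means equal to zero, and let $T_i$ be the expected number of pulls of arm $i$. Every $j\in J$, with at most one exception $j_0$, is returned with probability at most $1/2$. The divergence from this experiment to the one under $y^j$ equals $\sum_iT_i(y_i^j)^2/(2\sigma^2)$. For $j\ne j_0$, apply data processing to the event that $j$ is not returned. This shows that the divergence is at least $[\frac12\ln(1/\delta(j))-\ln2]_+$. Sum over $j$ and use $\sum_iT_i\le T$. □

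The lemma also explains the condition on $\gamma_{\rm best}$. Without it, the class with $s=1$ would contain $\Delta$ times the indicator of each arm. The exponent would then be $O(\Delta^2/(\sigma^2n))$ on every arm set.

*Proof of Theorem 9.* **Parts (a) and (b).** Suppose first that $\Delta\ge(4+\sqrt d)\epsilon$. Then $\eta_0\Delta\ge4\epsilon$ and $\eta_0\ge1/\sqrt d$. Use the fit $(\theta,\epsilon,g)$ with $g=(1-\frac34\eta_0)\Delta\ge\Delta/4$. It has $\eta\ge\eta_0/4$, and its soft outlier count is at most $16s$.

A suboptimal arm satisfies $v_1-v_i\ge\Delta-\epsilon-|\gamma_i|$. If it is counted in $k$, then

$$|\gamma_i|-\epsilon>\tfrac34\eta_0\Delta-2\epsilon\ge\frac{\Delta}{4\sqrt d}.$$

Hence $k\le1+16ds$, and $\kappa\le\bar\kappa:=512d(1+s)/\eta_0^2$. Put $\ell=\min\{\bar m,\lceil\log_2(900\bar\kappa)\rceil\}$.

If instead $\Delta<(4+\sqrt d)\epsilon$, then $\eta_0\le4/\sqrt d$ and $n\le d^2(1+s)$. So $n\le16\nu$, and we put $\ell=\bar m$.

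In both cases $d\le2^\ell\le C\nu$. For (a), take $p_m=2^{m-\ell-1}$ for $m\le\ell$, and $p_m=0$ otherwise. For (b), the normalizing constant is $Z\le4+\log_2(n/d)$, and $p_m/2^m\ge2^{-\ell}/Z$ for $m\le\ell$. Lemma 5 gives both claims.

**Part (c).** When $d$ is a power of four, $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm1/\sqrt d$ (Calderbank et al., 1997). List $F=d^2/2$ of these vectors, starting with a full basis. For an integer $r\in[d,n]$ chosen below, let the first $r$ arms cycle through this list, and give the other arms feature zero. Put

$$\beta=\frac{\eta_0^2}d+\frac2{d^2}\le\frac3{2d}.$$

We construct $y^1,\dots,y^r$ in the class. By Lemma 11, one of them has mistake probability at least $\frac14e^{-TB/\sigma^2}$, where

$$B=\frac1{r-1}\max_i\sum_j(y_i^j)^2.$$

*Case $s\ge2$.* Take $r=\min\{n,\lfloor s/\beta\rfloor\}\ge d$. Let $y^j$ equal $\Delta$ at arm $j$ and zero elsewhere, and use $\theta=\Delta x_j$. Arm $j$ has no error. At most $r/F$ other arms share its feature, and each contributes at most one to the sum defining the class. Every remaining arm among the first $r$ contributes at most $\eta_0^2/d$. The total is at most $r\beta\le s$, so $y^j$ is in the class. Since $r-1\ge\frac12\min\{n,s/\beta\}$,

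$$B=\frac{\Delta^2}{r-1}\le3\Delta^2\left(\frac1n+\frac\beta{1+s}\right).$$

*Case $s<2$.* Take $r=\min\{n,F\}$, $A=\Delta(1+2\eta_0/\sqrt d)\le2\Delta$, and $\theta=Ax_j$. Put $y_j^j=A$, and $y_i^j=\operatorname{sign}(v_i)[|v_i|-\epsilon]_+$ for $i\ne j$. All errors are at most $\epsilon$. For $i\ne j$,

$$|y_i^j|\le\left[\frac A{\sqrt d}-\epsilon\right]_+\le\frac{2\Delta\eta_0}{\sqrt d},$$

so all gaps are at least $\Delta$. Moreover,

$$B\le4\Delta^2\left(\frac2r+\frac{\eta_0^2}d\right)\le24\Delta^2\left(\frac1n+\frac\beta{1+s}\right).$$

Either hypothesis of the theorem implies $\nu\le d^2(1+s)$. So $1/n+\beta/(1+s)\le4/\nu$, and $B\le96\Delta^2/\nu$ in both cases. □

In the second case, if $\eta_0>0$, each $y^j$ is a strictly increasing function of its linear model. With $n=d^2$ and $\Delta=(1+\sqrt d)\epsilon$ we still have $\nu=n$. So the relaxation suggested in (Alieva et al., 2021), which asks only that the errors preserve the order of the arms, fails for general arm sets.

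*Proof of Theorem 10.* Let $u_1,\dots,u_d$ be an orthonormal basis. For $1\le a\le d$ and $0\le t<h$, give arm $(a,t)$ the feature $2^{-t}u_a$. Any remaining arms have feature zero.

The vector $y^{(a,s)}$ assigns reward $2\Delta\cdot2^{s-t}$ to the arms $(a,t)$ with $t\ge s$, and zero to all other arms. Its best arm is $(a,s)$, and its gaps are at least $\Delta$. It agrees with the model $\theta=2^{s+1}\Delta u_a$ except at the $s$ arms $(a,t)$ with $t<s$. So it lies in $\mathcal C(\Delta,0,s)$.

At any one arm, the squared rewards over all these instances sum to at most $4\Delta^2\sum_{l\ge0}4^{-l}=16\Delta^2/3$. Apply Lemma 11 and keep the $d-1$ directions that do not contain $j_0$. This gives

$$(d-1)\sum_{s<h}\left[\ln\frac1{4\delta_s}\right]_+\le\frac{16T\Delta^2}{3\sigma^2}.$$

The first claim follows from $d-1\ge d/2$. The second follows from $\sum_{s<h}1/(1+s)\ge\ln(1+h)$. □

## 6. Problem Independent Bound

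When the gaps are tiny, or the best arm is itself an outlier, the algorithm still competes with the best arm that the model describes well.

**Theorem 12.** *Suppose that, for some $\theta$, all but $s_0<n$ arms satisfy $|\gamma_i|\le\epsilon$. Call these arms inliers, and let $y^\circ$ be their largest reward. For $\alpha>0$, put*

$$\kappa=(d+1)(1+s_0)\left(1+\frac{\sqrt d\,\epsilon}\alpha\right)^2,$$

*and define $L$ from $\kappa$ as in Theorem 1. If $T\ge CL\min\{\kappa,n\}$, then `ScreenedHalving` with the shares (3) returns an arm of reward at least $y^\circ-(2+\sqrt d)\epsilon-2\alpha$, except with probability at most $2n^2\exp(-cT\alpha^2/(\sigma^2L\kappa))$.*

*Proof.* Choose $\ell$ as in the proof of Theorem 1. If $\ell=\bar m$, the pool of round $\ell$ contains every arm. Otherwise apply Theorem 6 with $g=\sqrt d\,\epsilon+\alpha$ and $k'=s_0+1$, taking $j$ to be the best inlier. Any $s_0+1$ arms include an inlier. So, on the event of that theorem, the pool contains an arm of reward at least $y^\circ-g-2\epsilon$.

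For $m\le\ell$, let $\alpha_m=2^{(m-\ell)/2}\alpha/4$. The arm with the largest sample mean survives round $m$. Its reward is within $\alpha_m$ of the best in the pool, except with probability $n\exp(-N_m\alpha_m^2/(4\sigma^2))$. We have $\sum_{m\le\ell}\alpha_m\le\alpha$ and

$$N_m\alpha_m^2\ge\frac{p_mT\alpha^2}{192\cdot2^\ell}\ge\frac{cT\alpha^2}{L\kappa}.$$

Since $g\ge\alpha$, a union bound completes the proof. □

The loss due to misspecification is paid only once. Theorem 9 of (Alieva et al., 2021) pays it in each of $\log_2n$ rounds and does not allow outliers.

## 7. Conclusion

Fixed-budget exploration does not need a uniformly accurate linear model. Each suboptimal outlier costs as much as $d$ additional arms, however large its error. Uniform errors multiply the effective number of arms by $(1-\sqrt d\,\epsilon/\Delta)^{-2}$. One algorithm attains both rates without knowing either parameter, and adapting to the number of outliers costs a factor of order $\log(2n/d)$.

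Several questions remain. Our constants are much larger than those in (1), and we have not evaluated the algorithm empirically. The lower bound with the sharp threshold is proved when $d$ is a power of four. We have not determined the minimax exponent when both $\Delta<(4+\sqrt d)\epsilon$ and $n>d^2(1+s)$. We also do not know whether the factor $\eta^{-2}$ in $\kappa$ must multiply $k$. Finally, our optimality statements are worst-case over arm sets, and it would be valuable to combine tolerance to outliers with bounds that adapt to the geometry of the arms.
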